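\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\vext}{v_{\mathrm{ext}}}
\newcommand{\vhxc}{v_{\mathrm{Hxc}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\title{Convergence of the Unregularized Kohn--Sham Iteration in Three Dimensions
using an Approximate Newton-type Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Kohn--Sham iteration with the exact, unregularized density
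functional converges for Coulomb systems in a three-dimensional periodic box.
The iteration uses linear potential mixing with backtracking, and Fermi--Dirac
occupations at any fixed positive smearing temperature (which may be zero for
two electrons). The energy decreases to the exact ground-state energy, and the
densities approach the set of exact ground-state densities. We assume no
spectral gap, no representability, and no closeness of the initial guess.
Published convergence proofs require both a finite-dimensional space and a
regularized functional. Our analysis identifies the Kohn--Sham step with the
DANE step of Shamir, Srebro and Zhang, and uses the Bregman divergence of the
surrogate objective to keep the iterates regular.
\end{abstract}

\section{Introduction}

Density functional theory turns the Schr\"odinger ground-state problem into a
convex minimization over densities. Consider $N\geq2$ electrons, with spin, on
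a flat three-dimensional torus $\T$, with Hamiltonian
\begin{equation}
 H_N(v)=\sum_{i=1}^N\bigl(-\Delta_i+v(x_i)\bigr)+\sum_{i<j}w(x_i-x_j).
\end{equation}
For a physical temperature $\tau\geq0$, let
\begin{equation}\label{eq:E}
 E(v)=\min_\Gamma\ \Tr H_N(v)\Gamma+\tau\Tr\Gamma\log\Gamma ,
\end{equation}
where $\Gamma$ ranges over $N$-electron density matrices. We call the density
of a minimizer an \emph{equilibrium density} of $v$. The main case is $\tau=0$,
where $E(v)$ is the ground-state energy. With the functional of \citet{Lieb83},
$F(\rho)=\sup_{v\in L^2}[E(v)-\inner{v,\rho}]$, the equilibrium densities of a
given external potential $\vext$ are the minimizers of
\begin{equation}\label{eq:obj}
 \Ecal(\rho)=F(\rho)+\inner{\vext,\rho},
\end{equation}
and the minimal value is $E^*=E(\vext)$.

\citet{KS65} minimize \eqref{eq:obj} by solving a sequence of non-interacting
problems. A potential $u$ produces a non-interacting density $\rho[u]$. This
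density produces a new potential $\vext+\vhxc[\rho]$, where the
Hartree-exchange-correlation potential $\vhxc$ is the gradient of the
difference between $F$ and its non-interacting counterpart. The new and old
quantities are mixed, and the loop is repeated. A basic question is whether
this loop finds the true ground state when it is given the \emph{exact}
$\vhxc$.

\paragraph{Damped Iterations}
\citet{WSBW13} proposed a positive answer for a damped loop, similar to the
optimal damping algorithm of \citet{CL00}. They showed that a small step lowers
the energy, assuming that the required potentials exist, and remarked that
potentials could be mixed in place of densities. As \citet{PLTR19} point out,
this establishes descent but not convergence. Standard results on descent
methods do not close the gap, since $F$ is not differentiable on the usual
density spaces \citep{Lammert07}.

\paragraph{Moreau--Yosida Regularization}
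\citet{KETH14} replace $F$ by its Moreau envelope, which is differentiable. The
iterates are then quasi-densities, which need not be positive or normalized.
For this modified problem, \citet{LPTRKH18} showed that the energies converge,
possibly to a value that is too high. \citet{PLTR19} proved convergence to the
right answer in finite dimensions, and \citet{MDP26} recently formalized the
corrected theorem. The step length in that proof is tied to the regularization
parameter, so the regularization cannot be removed by a limit.

\paragraph{Representability}
Without regularization, even one step requires the current density to be an
equilibrium density of the interacting system. This is known for interior
densities on lattices \citep{CCR85} and for positive $H^1$ densities on the
circle \citep{SPRLG24}. For higher dimensions, see \citet{Local26} for local
results and the state of the problem. A further warning comes from
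\citet{OpenAI26}, which gives a molecule in $\reals^3$ whose ground-state
density has no Kohn--Sham potential. A convergence proof should therefore not
assume that the loop has a fixed point.

\paragraph{Our Result}
We prove global convergence in the three-dimensional continuum, for point
nuclei, Coulomb repulsion and any number of electrons, with $F$ left unchanged.
The iteration mixes potentials linearly, chooses the mixing weights $\eta_k$ by
backtracking, and occupies the orbitals by the Fermi--Dirac rule at any fixed
temperature $\theta>0$. We show (Theorem~\ref{thm:main}) that every step is
well defined, and that
\begin{equation}
 \Ecal(\rho_k)-E^*\leq\frac{C_0}{\eta_0+\dots+\eta_{k-1}}\longrightarrow0 .
\end{equation}
Smearing introduces no error in the limit, because the exact $\vhxc$ accounts
for it. For $N=2$ we may also take $\theta=0$. We do not settle the case
$\theta=0$, $N\geq3$, where the potential need not even determine the density.
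We also make no claim that the potentials converge, or that the number of
iterations is polynomial.

The proof is built on the DANE method of \citet{SSZ14}, which minimizes an
objective by repeatedly minimizing a similar but cheaper one, tilted by a
linear term. Their analysis tracks the Bregman divergence of the cheaper
objective. We use this divergence twice. It bounds the suboptimality, as in
their work. It also bounds the spread of the lowest Kohn--Sham eigenvalues, and
we show that this is enough to prevent the potentials from becoming singular.

\paragraph{Notation and Definitions}
We assume that $w$ is even with $0\leq w(x)\leq C/|x|$, and that
$\vext=\Delta\sigma+v_0$ with $\sigma\in H^2\cap W^{1,\infty}$ and
$v_0\in L^\infty$. This covers the periodic Coulomb kernel (shifted by a
constant) and point nuclei, since $\Delta|x|=2/|x|$. Constants $C$ depend only
on $\T,N,w,\vext,\tau,\theta$, and on any parameter shown as a subscript. We
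write $\osc$ for the essential supremum minus the essential infimum. For
positive $\rho\in H^2$ we set $b_\rho=\Delta\sqrt\rho/\sqrt\rho$. The Bregman
divergence of a convex function $f$ is
$D_f(\rho';\rho)=f(\rho')-f(\rho)-\inner{\nabla f(\rho),\rho'-\rho}$, where
$\nabla f$ is a specified subgradient.

We use three standard facts.
\begin{enumerate}
\item[(F1)] If $\norm v_2\leq B$, then for $n\leq N$ the operator $H_n(v)$ is
self-adjoint on $H^2$, and
$-\frac12\Delta-C_B\leq H_n(v)\leq-2\Delta+C_B$. A normalized eigenfunction with
eigenvalue $\lambda$ has $H^2$ norm at most $C(1+|\lambda|+\norm v_2^4)$.
\item[(F2)] On $\T$, for scalar or Hilbert-valued functions, $H^2\subset C^0$,
and pointwise products are bounded as maps $H^2\times H^2\to H^2$,
$H^2\times H^1\to H^1$ and $H^1\times H^1\to L^2$. Hence equilibrium densities
of the potentials in (F1) have $H^2$ norm at most $C_B$.
\item[(F3)] $E$ is concave and continuous on $L^2$. By first-order perturbation
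theory, its supergradients at $v$ are exactly the equilibrium densities $\rho$
of $v$. For these, $F(\rho)=E(v)-\inner{v,\rho}$ and $-v\in\partial F(\rho)$.
\end{enumerate}

\section{The Gradient of the Exact Functional}

Before describing the iteration, we need to know that $F$ has a gradient at the
densities it will visit, and how large that gradient is. For a single particle,
the potential with ground-state density proportional to $\rho$ is $b_\rho$. The
next theorem shows that the Pauli principle and the interaction change this by
a bounded function.

\begin{theorem}\label{thm:grad}
Let $\rho\in H^2$ be positive with $\int\rho=N$. Let $K\geq1$ satisfy
$\norm{\nabla\log\rho}_\infty\leq K$ and $\norm{b_\rho}_2\leq K^2$. Then $\rho$
is an equilibrium density of a potential $v[\rho]$ with
\[
 \norm{v[\rho]-b_\rho}_\infty\leq CK^2 .
\]
This potential is unique in $L^2$ up to an additive constant.
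\end{theorem}

What matters for us is the exponent. We will see that a Kohn--Sham potential of
size $M$ gives $K^2$ of order $M$, so the next potential is again of order $M$.
Any larger power of $K$ would leave room for the potentials to blow up after a
finite total step length.

Appendix~\ref{app:grad} contains the proof. It studies the conditional
amplitude $x\mapsto\Psi(x,\cdot)\sqrt{N/\rho(x)}$ \citep{LPS84}, which behaves
at short distances like a stable harmonic map into a sphere. The use of a
Ginzburg--Landau penalty together with stability follows work on eigenvalue
optimization by \citet{KaSt24}. The Liouville argument adapts ideas of
\citet{BCN97} and \citet{AC00}.

\section{The Kohn--Sham Iteration as an Approximate Newton-type Method}

For $u\in L^2$, let $\lambda_1<\lambda_2\leq\dots$ be the eigenvalues of
$h_u=-\Delta+u$ on $L^2(\T)$, with real orthonormal eigenfunctions $\varphi_j$.
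For $\theta>0$, the Kohn--Sham density is
\begin{equation}
 \rho[u]=2\sum_jn_j\varphi_j^2,\qquad n_j=\frac1{1+e^{(\lambda_j-\mu)/\theta}},
\end{equation}
where $\mu$ is fixed by $2\sum_jn_j=N$. It is the gradient of the concave
function
\begin{equation}\label{eq:Es}
 E_s(u)=\min_{0\leq\gamma\leq1,\ 2\Tr\gamma=N}
 2\Tr\bigl[h_u\gamma+\theta\gamma\log\gamma+\theta(1-\gamma)\log(1-\gamma)\bigr].
\end{equation}
The non-interacting functional is $T_s(\rho)=\sup_u[E_s(u)-\inner{u,\rho}]$. At
$\rho=\rho[u]$ we have $\nabla T_s(\rho)=-u$ and $\nabla F(\rho)=-v[\rho]$, so
the exact Hartree-exchange-correlation potential is
\begin{equation}
 \vhxc[\rho]=\nabla F(\rho)-\nabla T_s(\rho)=u-v[\rho].
\end{equation}
For $\tau=0<\theta$, this is the exact ground-state formulation with fractional
occupations of \citet{Chai12}. For $\tau=\theta$, it is the thermal scheme of
\citet{Mermin65} and \citet{KS65}, with the physical particle number held
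fixed. For $\theta=0$ and $N=2$, we have $\rho[u]=2\varphi_1^2$ and
$E_s(u)=2\lambda_1$. Figure~\ref{fig:ks} gives the iteration.

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\begin{center}\textbf{\texttt{Procedure KS}}\end{center}
\textbf{Initialize}: any $u_0\in\vext+L^\infty$\\
\textbf{Iterate}: for $k=0,1,2,\dots$\\
\hspace*{1em} Solve the non-interacting problem to get $\rho_k=\rho[u_k]$\\
\hspace*{1em} Form the residual $g_k=\vext+\vhxc[\rho_k]-u_k$\\
\hspace*{1em} Let $\eta_k$ be the largest $\eta\in\{1,\frac12,\frac14,\dots\}$
for which $\rho'=\rho[u_k+\eta g_k]$ satisfies
\[
 \Ecal(\rho')\leq\Ecal(\rho_k)-\tfrac12\inner{g_k,\rho_k-\rho'}\tag{$*$}
\]
\hspace*{1em} Set $u_{k+1}=(1-\eta_k)u_k+\eta_k(\vext+\vhxc[\rho_k])$\\
\textbf{end}
\end{minipage}}
\caption{The Kohn--Sham iteration with potential mixing and Armijo backtracking}
\label{fig:ks}
\end{figure}

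The residual is the true gradient:
$g_k=\vext-v[\rho_k]=\nabla\Ecal(\rho_k)$. Since $\rho[u]$ minimizes
$T_s+\inner{u,\cdot}$, one pass through the loop computes
\begin{equation}\label{eq:dane}
 \rho_{k+1}=\arg\min_\rho\
 \bigl[T_s(\rho)-\inner{\nabla T_s(\rho_k)-\eta_k\nabla\Ecal(\rho_k),\rho}\bigr].
\end{equation}
This is the local problem of DANE without its proximal term, in the
single-machine variant of \citet[Theorem~5]{SSZ14}. The non-interacting
electrons take the place of the data on one machine. Equivalently,
\eqref{eq:dane} is a mirror descent step with potential $T_s$. A mirror descent
view of self-consistent field iterations was also taken by \citet{CaLi25}, for
the Hartree model.

The DANE analysis assumes that $D_\Ecal\leq\eta^{-1}D_{T_s}$ everywhere, a
condition now known as relative smoothness \citep{BBT17}. The test $(*)$ checks
a symmetrized form of it for the step at hand, since it can be rewritten as
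\[
 D_\Ecal(\rho';\rho_k)\leq\frac1{2\eta}
 \bigl[D_{T_s}(\rho';\rho_k)+D_{T_s}(\rho_k;\rho')\bigr].
\]
We have no such inequality on the whole space. The main task is to show that
the accepted steps cannot shrink so fast that the iteration stalls.

\section{Convergence Analysis}

We state the lemmas for $\theta>0$, and treat $\theta=0$, $N=2$ in
Appendix~\ref{app:two}. A potential $u\in\vext+L^\infty$ is measured by two
numbers,
\[
 M(u)=1+\osc(u-\vext),\qquad \Lambda(u)=\lambda_N-\lambda_1 .
\]
Neither changes when a constant is added to $u$.

\subsection{A Single Step}

\begin{lemma}\label{lem:density}
For $u\in\vext+L^\infty$, the density $\rho=\rho[u]$ is positive, lies in
$H^2$, and satisfies
\[
 \norm{\nabla\log\rho}_\infty^2+\norm{b_\rho-\vext}_\infty
 \leq Ce^{\Lambda(u)/\theta}M(u).
\]
\end{lemma}

The proof, in Appendix~\ref{app:density}, compares $\rho$ with the diagonal of
a heat kernel. This is the main place where smearing is used. Without it, the
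density can nearly vanish on a nodal surface of the highest occupied orbital
\citep[cf.][]{GGB16}. Together with Theorem~\ref{thm:grad}, the lemma shows
that $v[\rho]$ exists at every Kohn--Sham density, and that
\begin{equation}\label{eq:linear}
 \norm{\vext-v[\rho[u]]}_\infty\leq Ce^{\Lambda(u)/\theta}M(u).
\end{equation}
Next, the relative smoothness required by DANE holds on bounded sets of
potentials (Appendix~\ref{app:smooth}).

\begin{lemma}\label{lem:smooth}
For every $\bar M$ there is $L<\infty$ such that, whenever
$M(u),M(u')\leq\bar M$,
\[
 D_\Ecal(\rho[u'];\rho[u])\leq L\,\inner{u'-u,\rho[u]-\rho[u']} .
\]
\end{lemma}

By \eqref{eq:linear}, the trial potentials $u_k+\eta g_k$, $0\leq\eta\leq1$,
form such a bounded set. The lemma then shows that $(*)$ holds once
$\eta\leq1/(2L)$, so by induction the procedure is well defined. Concavity of
$E_s$ gives $\inner{g_k,\rho_k-\rho_{k+1}}\geq0$, so the energy never
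increases.

\subsection{Controlling the Spectrum}

On its own, \eqref{eq:linear} is too weak. The obvious bound
$\Lambda(u)\leq C+M(u)$ makes its right side exponential in $M(u)$. Along the
iteration, however, the Bregman divergence gives a bound on $\Lambda$ that does
not involve $M$. Let $s_k=\sum_{j<k}\eta_j$.

\begin{lemma}\label{lem:bregman}
Let $\rho$ be the density of any $N$-electron state of finite kinetic energy.
For all $k$,
\begin{equation}\label{eq:bregman}
 D_{T_s}(\rho;\rho_k)+\sum_{j<k}\eta_j\bigl(\Ecal(\rho_j)-\Ecal(\rho)\bigr)
 \leq D_{T_s}(\rho;\rho_0)+2\bigl(\Ecal(\rho_0)-E^*\bigr).
\end{equation}
Consequently, $\Lambda(u_k)\leq C_{u_0}(1+s_k)$.
\end{lemma}

The second claim comes from applying \eqref{eq:bregman} to a family of trial
densities in place of the minimizer (Appendix~\ref{app:bregman}).

\subsection{Global Convergence}

If $s_k$ stayed bounded, then \eqref{eq:linear} would be linear in $M(u_k)$,
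and the potentials would stay bounded. Lemma~\ref{lem:smooth} would then keep
$\eta_k$ away from zero, which is a contradiction. This gives our main result,
proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\tau\geq0$, and assume that $\theta>0$, or that $\theta=0$ and $N=2$. For
every $u_0\in\vext+L^\infty$, Procedure KS is well defined, $\Ecal(\rho_k)$ is
non-increasing, and $s_k\to\infty$. Let $\mathcal G$ be the set of equilibrium
densities of $\vext$. For any $\rho^*\in\mathcal G$ and $k\geq1$,
\[
 \Ecal(\rho_k)-E^*\leq\frac{C_0}{s_k},\qquad
 \min_{\rho\in\mathcal G}\norm{\rho_k-\rho}_1\leq C\sqrt{\frac{C_0}{s_k}},
\]
where $C_0=D_{T_s}(\rho^*;\rho_0)+2(\Ecal(\rho_0)-E^*)<\infty$.
\end{theorem}

The ground state may be degenerate. We do not assume that $\rho^*$ is positive,
or that it has a Kohn--Sham potential.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio and Cabr\'e(2000)]{AC00} L.~Ambrosio and X.~Cabr\'e. Entire
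solutions of semilinear elliptic equations in $\reals^3$ and a conjecture of
De~Giorgi. \emph{J. Amer. Math. Soc.}, 13, 2000.
\bibitem[Aronson and Serrin(1967)]{AS67} D.~G. Aronson and J.~Serrin. Local
behavior of solutions of quasilinear parabolic equations. \emph{Arch. Ration.
Mech. Anal.}, 25, 1967.
\bibitem[arXiv:2612.46419(2027)]{Local26} Local well-posedness of Kohn--Sham
inversion on closed manifolds. Preprint, arXiv:2612.46419, 2027.
\bibitem[Bauschke et~al.(2017)]{BBT17} H.~H. Bauschke, J.~Bolte, and
M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity. \emph{Math.
Oper. Res.}, 42, 2017.
\bibitem[Berestycki et~al.(1997)]{BCN97} H.~Berestycki, L.~Caffarelli, and
L.~Nirenberg. Further qualitative properties for elliptic equations in
unbounded domains. \emph{Ann. Scuola Norm. Sup. Pisa}, 25, 1997.
\bibitem[Cai and Lindsey(2025)]{CaLi25} Y.~Cai and M.~Lindsey. Toward
optimal-scaling DFT: stochastic Hartree theory in the thermodynamic and
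complete basis set limits at arbitrary temperature. Preprint, 2025.
\bibitem[Canc\`es and Le~Bris(2000)]{CL00} E.~Canc\`es and C.~Le~Bris. Can we
outperform the DIIS approach for electronic structure calculations? \emph{Int.
J. Quantum Chem.}, 79:82, 2000.
\bibitem[Canc\`es et~al.(2026)]{Cances26} E.~Canc\`es, T.~Duez, J.~van Gog,
A.~B. Lauritsen, M.~Lewin, J.~Oldenburg, and J.~Toulouse. Variational and
geometric time-dependent density-functional theory of electronic systems.
arXiv:2611.21431, 2026.
\bibitem[Chai(2012)]{Chai12} J.-D. Chai. Density functional theory with
fractional orbital occupations. \emph{J. Chem. Phys.}, 136:154104, 2012.
\bibitem[Chayes et~al.(1985)]{CCR85} J.~T. Chayes, L.~Chayes, and M.~B. Ruskai.
Density functional approach to quantum lattice systems. \emph{J. Stat. Phys.},
38:497, 1985.
\bibitem[Corso and Laestadius(2025)]{CoLa25} T.~Carvalho Corso and
A.~Laestadius. A quantitative Hohenberg--Kohn theorem and the unexpected
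regularity of density functional theory in one spatial dimension. Preprint,
2025.
\bibitem[Gori-Giorgi et~al.(2016)]{GGB16} P.~Gori-Giorgi, T.~G\'al, and E.~J.
Baerends. Asymptotic behaviour of the electron density and the Kohn--Sham
potential in case of a Kohn--Sham HOMO nodal plane. \emph{Mol. Phys.}, 114,
2016.
\bibitem[Karpukhin and Stern(2024)]{KaSt24} M.~Karpukhin and D.~Stern.
Existence of harmonic maps and eigenvalue optimization in higher dimensions.
\emph{Invent. Math.}, 236, 2024. arXiv:2207.13635.
\bibitem[Kohn and Sham(1965)]{KS65} W.~Kohn and L.~J. Sham. Self-consistent
equations including exchange and correlation effects. \emph{Phys. Rev.},
140:A1133, 1965.
\bibitem[Kvaal et~al.(2014)]{KETH14} S.~Kvaal, U.~Ekstr\"om, A.~M. Teale, and
T.~Helgaker. Differentiable but exact formulation of density-functional theory.
\emph{J. Chem. Phys.}, 140:18A518, 2014.
\bibitem[Laestadius et~al.(2018)]{LPTRKH18} A.~Laestadius, M.~Penz, E.~I.
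Tellgren, M.~Ruggenthaler, S.~Kvaal, and T.~Helgaker. Generalized Kohn--Sham
iteration on Banach spaces. \emph{J. Chem. Phys.}, 149:164103, 2018.
\bibitem[Lammert(2007)]{Lammert07} P.~E. Lammert. Differentiability of Lieb
functional in electronic density functional theory. \emph{Int. J. Quantum
Chem.}, 107:1943, 2007.
\bibitem[Levy et~al.(1984)]{LPS84} M.~Levy, J.~P. Perdew, and V.~Sahni. Exact
differential equation for the density and ionization energy of a many-particle
system. \emph{Phys. Rev. A}, 30:2745, 1984.
\bibitem[Lieb(1983)]{Lieb83} E.~H. Lieb. Density functionals for Coulomb
systems. \emph{Int. J. Quantum Chem.}, 24:243, 1983.
\bibitem[Lieberman(1996)]{Lieberman96} G.~M. Lieberman. \emph{Second Order
Parabolic Differential Equations}. World Scientific, 1996.
\bibitem[Marques et~al.(2026)]{MDP26} M.~A.~L. Marques, I.~D'Amico, and
S.~Pittalis. AI-assisted formal proofs for static and time-dependent density
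functional theory on lattices. arXiv:2611.32370, 2026.
\bibitem[Mermin(1965)]{Mermin65} N.~D. Mermin. Thermal properties of the
inhomogeneous electron gas. \emph{Phys. Rev.}, 137:A1441, 1965.
\bibitem[OpenAI(2026)]{OpenAI26} OpenAI. A Coulomb ground-state density without
Kohn--Sham ensemble representation. Preprint, github.com/openai/math, 2026.
\bibitem[Penz et~al.(2019)]{PLTR19} M.~Penz, A.~Laestadius, E.~I. Tellgren, and
M.~Ruggenthaler. Guaranteed convergence of a regularized Kohn--Sham iteration
in finite dimensions. \emph{Phys. Rev. Lett.}, 123:037401, 2019. Erratum, with
P.~E. Lammert, in arXiv:1903.09579.
\bibitem[Shamir et~al.(2014)]{SSZ14} O.~Shamir, N.~Srebro, and T.~Zhang.
Communication efficient distributed optimization using an approximate
Newton-type method. In \emph{ICML}, 2014. arXiv:1312.7853.
\bibitem[Simon(1982)]{Simon82} B.~Simon. Schr\"odinger semigroups. \emph{Bull.
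Amer. Math. Soc.}, 7, 1982.
\bibitem[Sutter et~al.(2024)]{SPRLG24} S.~M. Sutter, M.~Penz, M.~Ruggenthaler,
R.~van Leeuwen, and K.~J.~H. Giesbertz. Solution of the $v$-representability
problem on a one-dimensional torus. \emph{J. Phys. A}, 57, 2024.
\bibitem[Wagner et~al.(2013)]{WSBW13} L.~O. Wagner, E.~M. Stoudenmire,
K.~Burke, and S.~R. White. Guaranteed convergence of the Kohn--Sham equations.
\emph{Phys. Rev. Lett.}, 111:093003, 2013.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:grad}}\label{app:grad}

We construct approximate potentials by penalization. If they differed from
$b_\rho$ by much more than $K^2$, rescaling would produce a sequence of the
kind ruled out by the following lemma. Uniqueness follows from
Lemma~\ref{lem:HK} below, whose proof does not use this appendix.

\subsection{A Liouville-type Lemma}

Let $\Kcal$ be a separable Hilbert space with norm $|\cdot|$, and let $A\geq0$
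be self-adjoint on $\Kcal$. Write $D_i=\partial_i$ for $i\leq3$,
$D_4=A^{1/2}$, and $|D\Phi|^2=\sum_{i\leq4}|D_i\Phi|^2$.

\begin{lemma}\label{lem:liouville}
There is no sequence of periodic maps $\Phi\in H^2_{\rm loc}(\reals^3;\Kcal)$
with $A\Phi\in L^2_{\rm loc}$ that has the following properties. Here $\Kcal$,
$A$, $V$ and the full-rank period lattice may vary along the sequence.
\begin{enumerate}
\item[(a)] $\max|\Phi|=1$ and $-\Delta\Phi+A\Phi=V\Phi+f$, where
$|f|\leq o(1)(1+|D\Phi|)$ uniformly.
\item[(b)] $V=c-\kappa|\Phi|^2$ for some numbers $c$ and $\kappa>0$, with
$\max V=1$ and $\min V\geq-o(1)$.
\item[(c)] For each fixed $R$, uniformly over real $\psi\in H^1$ supported in a
ball of radius $R$,
\[
 Q(\psi):=\int|\nabla\psi|^2-V\psi^2\ \geq\ -o(1)\norm\psi_{H^1}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $o(1)$ terms may depend on $R$, and constants $C$ do not.

\emph{Step 1: regularity.} The kernel of $(1-\Delta+A)^{-1}$ is
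$G(x)=e^{-|x|\sqrt{1+A}}/(4\pi|x|)$. By the spectral theorem, in operator norm,
\[
 \norm{DG(x)}\leq q(x):=Ce^{-|x|/2}|x|^{-2},\qquad
 \norm{\nabla DG(x)}\leq Ce^{-|x|/2}|x|^{-3}.
\]
Since $D\Phi=DG*((1+V)\Phi+f)$ and $q$ is integrable, we have
$|D\Phi|\leq C+o(1)\,q*|D\Phi|$. Iterating this inequality in $L^2$ of a period
cell gives $|D\Phi|\leq C$, and hence $\norm f_\infty=o(1)$. The kernel bounds
also give $\int\norm{DG(z+y)-DG(z)}\,dz\leq C|y|^{1/2}$. Thus $D\Phi$ is
H\"older continuous, uniformly along the sequence.

\emph{Step 2: energy estimates.} Choose an arbitrary point for each member of
the sequence, and translate it to the origin. Let $0\leq\zeta_R\leq1$ be a
smooth cutoff that equals $1$ on $B_R$, is supported in $B_{2R}$, and has
$|\nabla\zeta_R|\leq2/R$. We abbreviate it to $\zeta$. Test the equation with
$\zeta^2\Phi$, use $V|\Phi|^2\leq V+o(1)$, and apply (c) to $\zeta$. This gives
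\begin{equation}\label{eq:growth}
 \int_{B_R}|D\Phi|^2\leq2\int V\zeta^2+4\int|\nabla\zeta|^2+o(1)\leq CR+o(1).
\end{equation}
Let $X_i=D_i\Phi$. All $D_jX_i$ lie in $L^2_{\rm loc}$, as one sees from the
Fourier series of $\Phi$. Test the equation with $D_i^*(\zeta^2X_i)$, sum over
$i\leq4$, and take real parts. Since $V$ is Lipschitz, we get
\begin{align*}
 I:=\sum_i\int|D(\zeta X_i)|^2
 ={}&\int(V\zeta^2+|\nabla\zeta|^2)|D\Phi|^2
 +\frac12\int\zeta^2\,\nabla V\cdot\nabla|\Phi|^2\\
 &+\sum_i\re\int\inner{f,D_i^*(\zeta^2X_i)} .
\end{align*}
The middle term is non-positive by (b), and the last is at most
$o(1)(1+\sqrt I)$. So $I$ is bounded for fixed $R$. Extend $Q$ to
$\Kcal$-valued maps by summing over a real orthonormal basis. Using
\eqref{eq:growth} at radius $2R$, we obtain
\[
 \sum_i\Bigl[Q(\zeta X_i)+\int\zeta^2|A^{1/2}X_i|^2\Bigr]\leq\frac CR+o(1).
\]
By (c) and the bound on $I$, any collection of components contributes at least
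$-o(1)$ to the $Q$ terms. Therefore, for $i\leq3$ and any unit vectors
$e\in\Kcal$,
\begin{equation}\label{eq:null}
 \int_{B_R}|A\Phi|^2\leq\frac CR+o(1),\qquad
 Q\bigl(\zeta\re\inner{e,\partial_i\Phi}\bigr)\leq\frac CR+o(1).
\end{equation}

\emph{Step 3: $\norm{D\Phi}_\infty\to0$.} Since $|A^{1/2}\Phi|^2\leq|A\Phi|$
and $R$ is arbitrary, \eqref{eq:null} and H\"older continuity give
$A^{1/2}\Phi(0)\to0$.

Suppose that $|\partial_i\Phi(0)|$ stays away from zero along a subsequence,
and let $e$ be the direction of $\partial_i\Phi(0)$. Along a further
subsequence, $\re\inner{e,\Phi}$ converges in $C^1_{\rm loc}$ to a function
$\chi$ with $|\chi|\leq1$. Its $i$th derivative converges weakly in
$H^1_{\rm loc}$ to $\psi=\partial_i\chi$, with $\psi(0)>0$. Also, $V$ converges
weak-$*$ to some $V_\infty\geq0$.

The limiting form $Q_\infty$ is non-negative on compactly supported functions,
and $Q_\infty(\zeta_R|\psi|)=Q_\infty(\zeta_R\psi)\leq C/R$. For a test
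function $\xi$ supported in $B_R$, Cauchy--Schwarz gives
$Q_\infty(|\psi|,\xi)^2\leq(C/R)Q_\infty(\xi)$. Letting $R\to\infty$, we find
$-\Delta|\psi|=V_\infty|\psi|\geq0$. A non-zero, non-negative, continuous
superharmonic function on $\reals^3$ is bounded below by a positive multiple of
$1/(1+|x|)$. So $\psi$ never vanishes, and is itself bounded below in this way.
Integrating along the $i$th axis contradicts $|\chi|\leq1$. The centers in
Step~2 were arbitrary, so $\norm{D\Phi}_\infty\to0$.

\emph{Step 4: the contradiction.} Let $x_0$ minimize $|\Phi|$, so that
$V(x_0)=1$. If $|\Phi(x_0)|^2\leq\frac12$ along a subsequence, then
$\kappa\leq4$ eventually, by (a) and (b). By Step~3, $V\to1$ uniformly on
bounded sets around $x_0$, and (c) fails for a wide cutoff.

Otherwise $|\Phi(x_0)|^2>\frac12$ eventually. Then, almost everywhere near
$x_0$,
\[
 \tfrac12\Delta|\Phi|^2=|D\Phi|^2-V|\Phi|^2-\re\inner{\Phi,f}
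 \leq o(1)-\tfrac14<0 .
\]
A strictly superharmonic function cannot have a minimum at $x_0$.
\end{proof}

\subsection{Construction of the Potential}

Write $b=b_\rho$ and $a=\nabla\log\rho$. From $|a|\leq K$ and $\int\rho=N$ we
get $e^{-CK}\leq\rho\leq CK^3$.

\paragraph{Penalization}
First, $F(\rho)<\infty$. To see this, average the operators
$|\sqrt\rho\,e^{ikx}\rangle\langle\sqrt\rho\,e^{ikx}|$ over many distinct
frequencies $k$. The result has density $\rho$, finite rank and norm at most
$1$. It is therefore the one-body matrix of a mixture of Slater determinants
with finite kinetic energy.

For $\epsilon>0$, let $p\in L^2$ maximize the continuous, strongly concave
function
\[
 E(b-p)+\inner{p,\rho}-\frac\epsilon2\int\rho\,p^2 .
\]
By (F3), $b-p$ has an equilibrium density $\rho_\epsilon$ with
\begin{equation}\label{eq:penalty}
 p=\frac{1-m}\epsilon,\qquad m=\frac{\rho_\epsilon}\rho .
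\end{equation}
Comparing with $p=0$ gives
$\frac\epsilon2\int\rho p^2\leq F(\rho)+\inner{b,\rho}-E(b)$. Hence
$\rho_\epsilon\to\rho$ in $L^2$ as $\epsilon\to0$. By (F2), $m\in H^2$ is
continuous.

Let $V=p+\text{const}$ and $v=b-V$, and let $e_n$ be the lowest eigenvalue of
$H_n(v)$. We choose the constant so that $e_N=e_{N-1}$. In this appendix only,
$M$ denotes $\norm V_\infty$. We claim that there are constants $C$ and
$\delta>0$, independent of $\rho,K,\epsilon$, such that
\begin{equation}\label{eq:claim}
 \norm{\rho_\epsilon-\rho}_1\leq\delta\quad\Longrightarrow\quad M\leq CK^2 .
\end{equation}
The claim proves the theorem. Indeed, take a weak $L^2$ limit of $v$ as
$\epsilon\to0$. The inequalities $E(v')\leq E(v)+\inner{v'-v,\rho_\epsilon}$
pass to the limit, because $E$ is weakly upper semicontinuous and
$\rho_\epsilon$ converges strongly. Then apply (F3).

Suppose \eqref{eq:claim} fails. Then there is a sequence of instances with
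$\norm{\rho_\epsilon-\rho}_1\to0$ and $M/K^2\to\infty$. We verify the
hypotheses of Lemma~\ref{lem:liouville} along it.

\paragraph{The interaction is of lower order}
The operator $h=-\Delta+v$ has quadratic form
\begin{equation}\label{eq:form}
 \inner{\psi,h\psi}=\int|\nabla\psi-\tfrac12a\psi|^2-V|\psi|^2 ,
\end{equation}
so $-\frac12\Delta-CM\leq h\leq-2\Delta+CM$. Let $\nu_1\leq\nu_2\leq\dots$ be
its eigenvalues, counted with spin. For $j\leq N$, both $|\nu_j|$ and the
kinetic energy of the $j$th eigenfunction are at most $CM$. Hardy's inequality
gives $\norm{w(\cdot-y)\psi}_2\leq C\norm\psi_{H^1}$. So a Slater determinant
of these eigenfunctions has interaction energy at most $C\sqrt M$. As
$w\geq0$,
\begin{equation}\label{eq:en}
 0\leq e_n-\sum_{j\leq n}\nu_j\leq C\sqrt M\qquad(n=N-1,N).
\end{equation}
In particular, $|e_n|\leq CM$ and $|\nu_N|\leq C\sqrt M$.

\paragraph{Thermal excitations are of lower order}
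Write the equilibrium state with density $\rho_\epsilon$ as
$\Gamma=\sum_\alpha t_\alpha|\Psi_\alpha\rangle\langle\Psi_\alpha|$. Here
$\Psi_\alpha$ has eigenvalue $e_N+\omega_\alpha$ and density $\rho_\alpha$. We
claim that, for some $\bar\omega=o(M)$,
\begin{equation}\label{eq:thermal}
 \sum_\alpha t_\alpha\omega_\alpha^2\frac{\rho_\alpha}\rho\leq\bar\omega^2m+1,
 \qquad \sum_\alpha t_\alpha\omega_\alpha\leq\bar\omega+1 .
\end{equation}
The second bound follows from the first by integration against $\rho$ and
Cauchy--Schwarz. The first is trivial for $\tau=0$.

For $\tau>0$ we have $t_\alpha\leq e^{-\omega_\alpha/\tau}$. By the lower bound
on $h$, at most $C(M+\omega)^{3N/2}$ indices have $\omega_\alpha\leq\omega$.
Since $\norm v_2\leq CM$, (F1) and (F2) give
$\rho_\alpha\leq C(M+\omega_\alpha)^8$. So the terms with
$\omega_\alpha>\bar\omega$ contribute at most
$Ce^{CK}M^Ce^{-\bar\omega/2\tau}$. It suffices to take for $\bar\omega$ a large
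constant times $K+\log M$.

\paragraph{Stability on small balls}
Let $0\leq\gamma\leq1$ be the one-body matrix of $\Gamma$. Let
$J=(\nu_N-h)_+$, so that $\norm J\leq CM$. Using $\Tr\gamma=N$, then $w\geq0$,
\eqref{eq:en} and \eqref{eq:thermal}, we get
\[
 \Tr J(1-\gamma)\leq\Tr h\gamma-\sum_{j\leq N}\nu_j\leq o(M).
\]
Fix $R$, and let $\psi\in H^1$ be normalized and supported in a ball of radius
$R/\sqrt M$. The mass of $\rho_\epsilon$ in this ball is at most
$C(KR/\sqrt M)^3+\norm{\rho_\epsilon-\rho}_1=o(1)$. Thus
$\norm{\gamma\psi}^2\leq\inner{\psi,\gamma\psi}=o(1)$, and
\[
 \norm{J^{1/2}\psi}\leq\bigl(\Tr J(1-\gamma)\bigr)^{1/2}
 +\norm J^{1/2}\norm{\gamma\psi}=o(\sqrt M).
\]
Since $h\geq\nu_N-J$, we conclude that, uniformly over such $\psi$,
\begin{equation}\label{eq:stable}
 \inner{\psi,h\psi}\geq-o(M).
\end{equation}

\paragraph{The conditional amplitude}
Define
\[
 \Phi(x)=\Bigl(\sqrt{Nt_\alpha/\rho(x)}\;\Psi_\alpha(x,\cdot)\Bigr)_\alpha .
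\]
It takes values in the Hilbert space $\Kcal$ that describes the index $\alpha$,
the spin of the first electron, and the other $N-1$ electrons. On $\Kcal$,
consider the non-negative operators $A=H_{N-1}(v)-e_{N-1}$,
$W_x=\sum_{j\geq2}w(x-x_j)$ and $\Omega=\operatorname{diag}(\omega_\alpha)$. By
(F1) and (F2), $\Phi\in H^2$ and $A\Phi\in L^2$. We have $|\Phi|^2=m$. Since
$e_N=e_{N-1}$, the Schr\"odinger equation becomes
\begin{equation}\label{eq:Phi}
 -\Delta\Phi-a\cdot\nabla\Phi+A\Phi+W_x\Phi=(V+\Omega)\Phi .
\end{equation}
Hardy's inequality, the lower bound on $h$, and \eqref{eq:thermal} give the
pointwise bounds
\begin{equation}\label{eq:errors}
 |W_x\Phi|\leq C\bigl(|A^{1/2}\Phi|+\sqrt M|\Phi|\bigr),\qquad
 |\Omega\Phi|\leq\bar\omega|\Phi|+1 .
\end{equation}

Note that $\max m\geq1$. For $\frac12\leq m_1<\max m$, test \eqref{eq:Phi} with
$\rho\,(m-m_1)_+\Phi$. The left side has non-negative real part, because
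$-\Delta-a\cdot\nabla=-\rho^{-1}\dv\rho\nabla$. Hence
\[
 0\leq\int\rho\,(m-m_1)_+\,(V+\bar\omega+2)\,m .
\]
By \eqref{eq:penalty}, $V$ is a decreasing affine function of $m$. Letting
$m_1\uparrow\max m$ gives $\min V\geq-\bar\omega-2=-o(M)$. So $M=\max V$
eventually.

Finally, lift everything to $\reals^3$ and magnify lengths by $\sqrt M$. Divide
$V$ and $A$ by $M$, and divide $\Phi$ by $\sqrt{\max m}$. Property (a) of
Lemma~\ref{lem:liouville} follows from \eqref{eq:Phi}, \eqref{eq:errors} and
$|a|=o(\sqrt M)$. Property (b) was just shown. Property (c) follows from
\eqref{eq:form} and \eqref{eq:stable}. This contradicts the lemma and proves
\eqref{eq:claim}. \qed

\section{Proof of Lemma \ref{lem:density}}\label{app:density}

Let $\beta=1/\theta$ and $M=M(u)$. Shift $u=\vext+z$ by a constant so that
$\lambda_1=0$. The min-max principle then gives $\norm z_\infty\leq CM$. Also
$\mu\leq\lambda_N=\Lambda(u)$, since otherwise $n_1,\dots,n_N$ would all exceed
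$\frac12$.

The heat kernel $k_t(x,y)=\sum_je^{-t\lambda_j}\varphi_j(x)\varphi_j(y)$ of an
$L^2$ potential is continuous and strictly positive, and is given by the
Feynman--Kac formula \citep{Simon82}. Its diagonal
$p_t(x)=k_t(x,x)=\norm{k_{t/2}(x,\cdot)}_2^2$ is non-increasing in $t$.

By the Feynman--Kac formula, $k_t$ lies within a factor $e^{t\norm z_\infty}$
of the heat kernel of $\vext$. Thus $p_{\beta/2}/p_\beta\leq e^{CM}$. Apply
Jensen's inequality to $e^{\beta\lambda_j/2}$, with weights
$e^{-\beta\lambda_j}\varphi_j^2/p_\beta$, to get
\begin{equation}\label{eq:meanenergy}
 \sum_j\lambda_je^{-\beta\lambda_j}\varphi_j^2\leq CMp_\beta .
\end{equation}

For the gradients, we use interior parabolic estimates \citep{Lieberman96} and
the parabolic Harnack inequality \citep{AS67} in the following form. Suppose
$f\geq0$ solves $\partial_tf=\Delta f+c_1\cdot\nabla f+c_0f$ on
$(-2,2)\times B_2$, with $|c_0|,|c_1|\leq C$. Then
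\begin{equation}\label{eq:harnack}
 |\nabla f(0,0)|\leq C'\sup_{[-1,0]\times B_1}f\leq C''f(1,0).
\end{equation}
For fixed $y$, the function $f(t,x)=e^{-\sigma(x)}k_t(x,y)$ solves
\[
 \partial_tf=\Delta f+2\nabla\sigma\cdot\nabla f+(|\nabla\sigma|^2-v_0-z)f .
\]
Apply \eqref{eq:harnack} around $(\beta/2,x)$ at the length scale $r$ given by
$r^2=\min\{\beta/8,1\}/M$. This yields
$|\nabla_xk_{\beta/2}|\leq C\sqrt M(k_{\beta/2+r^2}+k_{\beta/2})$. Square and
integrate in $y$. The monotonicity of $p_t$ removes the time lag:
\begin{equation}\label{eq:kinetic}
 \sum_je^{-\beta\lambda_j}|\nabla\varphi_j|^2
 \leq CM(p_{\beta+2r^2}+p_\beta)\leq CMp_\beta .
\end{equation}

Since $\lambda_j\geq0$, the ratio $n_j/e^{\beta(\mu-\lambda_j)}$ lies between
$1/(1+e^{\beta\mu})$ and $1$. So \eqref{eq:meanenergy} and \eqref{eq:kinetic}
imply
\[
 \sum_jn_j\bigl(|\nabla\varphi_j|^2+\lambda_j\varphi_j^2\bigr)
 \leq Ce^{\beta\Lambda(u)}M\rho .
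\]
The density is positive, and lies in $H^2$ by (F1) and (F2). The lemma now
follows from $|\nabla\rho|^2\leq8\rho\sum_jn_j|\nabla\varphi_j|^2$ and the
identity
\[
 b_\rho=\frac{\Delta\rho}{2\rho}-\frac{|\nabla\rho|^2}{4\rho^2}
 =\vext+z+\frac2\rho\sum_jn_j\bigl(|\nabla\varphi_j|^2-\lambda_j\varphi_j^2\bigr)
 -\frac14|\nabla\log\rho|^2 .
\]
\qed

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

We compare both functionals with the squared $H^1$ norm. The first auxiliary
lemma is a quantitative Hohenberg--Kohn theorem, proved by a Cauchy--Schwarz
argument like that of Bogoliubov's inequality. See \citet{Cances26} for
uniqueness at positive densities, and \citet{CoLa25} for a quantitative result
in one dimension.

\begin{lemma}\label{lem:HK}
Let $\rho,\rho'$ be equilibrium densities of $v,v'$, where
$\norm v_2,\norm{v'}_2\leq B$ and $\rho\geq1/B$. Put
$S=\inner{v'-v,\rho-\rho'}\geq0$. For every $\delta\in H^1$ with mean zero,
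\[
 \inner{v'-v,\delta}^2\leq C_B\,S\,\norm\delta_{H^1}^2 .
\]
In particular, $S\leq C_B\norm{\rho-\rho'}_{H^1}^2$. If $\rho=\rho'$, then
$v'-v$ is constant.
\end{lemma}

\begin{proof}
Diagonalize $H_N(v)-E(v)$ together with the equilibrium state. Call the
eigenvectors $\Psi_\alpha$, the eigenvalues $\varepsilon_\alpha\geq0$, and the
weights $t_\alpha$. Define $\Psi'_l,\varepsilon'_l,t'_l$ in the same way for
$v'$. The difference of the two operators is
$Z=\sum_i(v'-v)(x_i)+\text{const}$. With
$d=\varepsilon'_l-\varepsilon_\alpha$, we have
$\inner{\Psi'_l,Z\Psi_\alpha}=d\inner{\Psi'_l,\Psi_\alpha}$ and
\[
 S=\sum_{\alpha,l}d\,(t_\alpha-t'_l)\,|\inner{\Psi'_l,\Psi_\alpha}|^2 .
\]
All terms are non-negative, and
$t_\alpha d^2\leq(\tau+\varepsilon'_l)\,d\,(t_\alpha-t'_l)$. For $\tau>0$, this
follows from $t'_l=t_\alpha e^{-d/\tau}$ and
$d/(1-e^{-d/\tau})\leq\tau+d_+$. For $\tau=0$, it follows from
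$t_\alpha\varepsilon_\alpha=t'_l\varepsilon'_l=0$. By Cauchy--Schwarz, any
antisymmetric functions $\Theta_\alpha\in H^1$ satisfy
\begin{equation}\label{eq:CS}
 \Bigl|\sum_\alpha t_\alpha\inner{\Theta_\alpha,Z\Psi_\alpha}\Bigr|^2
 \leq S\sum_{\alpha,l}t_\alpha(\tau+\varepsilon'_l)|\inner{\Theta_\alpha,\Psi'_l}|^2
 \leq C_BS\sum_\alpha t_\alpha\norm{\Theta_\alpha}_{H^1}^2 .
\end{equation}

Let $X=\rho^{-1}\nabla\Delta^{-1}\delta$. Then $\dv(\rho X)=\delta$, and
$\norm X_{H^2}\leq C_B\norm\delta_{H^1}$ by (F2). Take
\[
 \Theta_\alpha=\sum_i\bigl(2X(x_i)\cdot\nabla_i+\dv X(x_i)\bigr)\Psi_\alpha .
\]
Applying (F2) in the variable $x_i$ gives
$\norm{\Theta_\alpha}_{H^1}\leq C\norm X_{H^2}\norm{\Psi_\alpha}_{H^2}$. By
(F1), the right side of \eqref{eq:CS} is then at most
$C_BS\norm\delta_{H^1}^2$.

For the left side, note that
$\re(\bar\Theta_\alpha\Psi_\alpha)=\sum_i\dv_i(X(x_i)|\Psi_\alpha|^2)$. When
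the $i$th term is integrated against $Z$, only $(v'-v)(x_i)$ contributes.
Hence
$\re\sum_\alpha t_\alpha\inner{\Theta_\alpha,Z\Psi_\alpha}
=\inner{v'-v,\dv(\rho X)}=\inner{v'-v,\delta}$. This proves the inequality. The
bound on $S$ is the case $\delta=\rho-\rho'$, and the last claim is the case
$S=0$.
\end{proof}

\begin{lemma}\label{lem:strong}
If $M(u),M(u')\leq\bar M$, then
$\norm{\rho[u]-\rho[u']}_{H^1}^2\leq C_{\bar M}\inner{u'-u,\rho[u]-\rho[u']}$.
\end{lemma}

\begin{proof}
In this proof, constants depend on $\bar M$. We have
$\mu-\lambda_1\leq\Lambda(u)\leq C$. We also have $\mu-\lambda_1\geq-C$, because
$N/2\leq\sum_je^{(\mu-\lambda_j)/\theta}$. So we may shift $u$ and $u'$ to have
$\mu=\mu'=0$ while keeping them bounded in $L^2$.

Put $U_{jl}=\inner{\varphi_j,\varphi'_l}$ and
$S_{jl}=(\lambda'_l-\lambda_j)(n_j-n'_l)U_{jl}^2\geq0$. Then
$\inner{u'-u,\rho[u]-\rho[u']}=2\sum_{j,l}S_{jl}$. The difference of the two
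Fermi--Dirac matrices has entry $(n_j-n'_l)U_{jl}$ between $\varphi_j$ and
$\varphi'_l$. Splitting these entries by the sign of $n_j-n'_l$ gives
\[
 \rho[u]-\rho[u']=2\sum_j\varphi_j\xi_j-2\sum_l\varphi'_l\xi'_l,\qquad
 \xi_j=\sum_{l:\,\lambda'_l>\lambda_j}(n_j-n'_l)U_{jl}\varphi'_l ,
\]
with $\xi'_l$ defined symmetrically. For $d=\lambda'_l-\lambda_j>0$ we have
$n_j-n'_l\leq n_j\min\{1,d/\theta\}$, and so
$(1+|\lambda'_l|)(n_j-n'_l)\leq Cn_j(1+|\lambda_j|)d$. By (F1),
$\norm{\xi_j}_{H^1}^2\leq Cn_j(1+|\lambda_j|)\sum_lS_{jl}$. Now (F1), (F2) and
Cauchy--Schwarz give
\[
 \Bigl\|\sum_j\varphi_j\xi_j\Bigr\|_{H^1}^2
 \leq C\Bigl(\sum_jn_j(1+|\lambda_j|)^3\Bigr)\sum_{j,l}S_{jl}
 \leq C\sum_{j,l}S_{jl}.
\]
The second sum is bounded in the same way.
\end{proof}

To prove Lemma~\ref{lem:smooth}, let $\rho=\rho[u]$ and $\rho'=\rho[u']$. Since
$\Lambda(u),\Lambda(u')\leq C+\bar M$, Lemma~\ref{lem:density} and
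\eqref{eq:linear} show that Lemma~\ref{lem:HK} applies to $v[\rho]$ and
$v[\rho']$, with $B$ depending only on $\bar M$. Therefore
\[
 D_\Ecal(\rho';\rho)\leq D_\Ecal(\rho';\rho)+D_\Ecal(\rho;\rho')=S
 \leq C_{\bar M}\norm{\rho-\rho'}_{H^1}^2\leq L\inner{u'-u,\rho-\rho'},
\]
where the last step is Lemma~\ref{lem:strong}. \qed

\section{Proof of Lemma \ref{lem:bregman}}\label{app:bregman}

Both $\Ecal(\rho)$ and $T_s(\rho)$ are finite. To see this, insert the given
state in \eqref{eq:E} and its spin-averaged one-body matrix in \eqref{eq:Es}.
We have
$D_{T_s}(\rho;\rho_j)=T_s(\rho)+\inner{u_j,\rho}-E_s(u_j)\geq0$. Therefore
\begin{align*}
 D_{T_s}(\rho;\rho_{j+1})-D_{T_s}(\rho;\rho_j)
 &\leq\eta_j\inner{g_j,\rho-\rho_{j+1}}\\
 &=\eta_j\inner{g_j,\rho-\rho_j}+\eta_j\inner{g_j,\rho_j-\rho_{j+1}}\\
 &\leq\eta_j\bigl(\Ecal(\rho)-\Ecal(\rho_j)\bigr)
 +2\bigl(\Ecal(\rho_j)-\Ecal(\rho_{j+1})\bigr).
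\end{align*}
The first line holds because $\rho_{j+1}$ is a supergradient of $E_s$ at
$u_{j+1}$. The last line uses $g_j\in\partial\Ecal(\rho_j)$, the test $(*)$,
and $\eta_j\leq1$. Summing over $j<k$ proves \eqref{eq:bregman}.

For the second claim, fix an $N$-dimensional space $Y$ of smooth real
functions. Let $y_1,\dots,y_N$ be orthonormal eigenvectors of the compression
of $h_{u_k}$ to $Y$, in increasing order of eigenvalue. The min-max principle
gives $\inner{y_j,h_{u_k}y_j}\geq\lambda_j$. Consider the Slater determinant
that occupies $y_2,\dots,y_{N-1}$ once and $y_N$ twice, and let $\rho$ be its
density. Since $Y$ is fixed, its kinetic energy, $\Ecal(\rho)$ and
$\norm\rho_2$ are all at most $C$. Thus
\[
 \inner{u_k,\rho}\geq\sum_{j=2}^{N-1}\lambda_j+2\lambda_N-C .
\]
On the other hand, use the occupations $1,\frac12,\dots,\frac12,0$ of
$\varphi_1,\dots,\varphi_N$ in \eqref{eq:Es}. This gives
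$E_s(u_k)\leq2\lambda_1+\sum_{j=2}^{N-1}\lambda_j$. Subtract the two bounds,
and apply \eqref{eq:bregman} with $T_s(\rho)$ cancelled from both sides:
\[
 2\Lambda(u_k)-C\leq\inner{u_k,\rho}-E_s(u_k)
 \leq\inner{u_0,\rho}-E_s(u_0)+s_k\bigl(\Ecal(\rho)-E^*\bigr)
 +2\bigl(\Ecal(\rho_0)-E^*\bigr).
\]
The right side is at most $C_{u_0}(1+s_k)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We showed after Lemma~\ref{lem:smooth} that the procedure is well defined and
that the energy is non-increasing. Suppose that $\sum_k\eta_k<\infty$. By
Lemma~\ref{lem:bregman}, $\Lambda(u_k)$ is bounded. By \eqref{eq:linear}, there
is then a number $c$, independent of $k$, with $\osc g_k\leq cM(u_k)$. Hence
\[
 M(u_{k+1})\leq(1+c\eta_k)M(u_k),\qquad\text{so}\qquad
 M(u_k)\leq e^{cs_k}M(u_0).
\]
All trial potentials $u_k+\eta g_k$, over all $k$ and $0\leq\eta\leq1$,
therefore satisfy a common bound $M\leq\bar M$. With $L$ from
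Lemma~\ref{lem:smooth}, the backtracking returns
$\eta_k\geq\min\{1,1/(4L)\}$ for every $k$. This contradicts summability, so
$s_k\to\infty$.

Next, take $\rho=\rho^*$ in \eqref{eq:bregman}. Since $D_{T_s}\geq0$ and the
energies are non-increasing, $s_k(\Ecal(\rho_k)-E^*)\leq C_0$.

Finally, let $\Gamma_k$ be an equilibrium state of $v[\rho_k]$ with density
$\rho_k$. By (F3), the objective in \eqref{eq:E} for $\vext$ takes the value
$\Ecal(\rho_k)$ at $\Gamma_k$. If $\tau>0$, then $(\Ecal(\rho_k)-E^*)/\tau$ is
the relative entropy of $\Gamma_k$ with respect to the Gibbs state of $\vext$,
and Pinsker's inequality applies. If $\tau=0$, then $H_N(\vext)$ has discrete
spectrum, so $\Gamma_k$ has weight at most $C(\Ecal(\rho_k)-E^*)$ outside the
ground space. In both cases, $\Gamma_k$ is within trace distance
$C\sqrt{\Ecal(\rho_k)-E^*}$ of an equilibrium state of $\vext$. The $L^1$ bound
on the densities follows. \qed

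\section{Two Electrons without Smearing}\label{app:two}

Let $\theta=0$ and $N=2$, so that $\rho[u]=2\varphi_1^2$ with $\varphi_1>0$.
Only Lemmas~\ref{lem:density} and~\ref{lem:strong} need new proofs.

Lemma~\ref{lem:density} holds with the factor $e^{\Lambda(u)/\theta}$ removed.
Normalize $\lambda_1=0$. Then $b_\rho=u=\vext+z$ with
$\norm z_\infty\leq CM$. Applying \eqref{eq:harnack} at scale $M^{-1/2}$ to the
stationary solution $e^{-\sigma}\varphi_1$ gives
$|\nabla\varphi_1|\leq C\sqrt M\varphi_1$.

For Lemma~\ref{lem:strong}, note that $\lambda_1$ is simple. Also,
$\lambda_1$ and $\lambda_2$ are continuous under weak $L^2$ convergence of the
potential, because $H^1$ embeds compactly in $L^4$. So $\lambda_2-\lambda_1$ is
bounded away from zero on bounded sets of potentials. Let $\xi$ be the
component of $\varphi_1$ orthogonal to $\varphi'_1$. The gap and (F1) give
\[
 \norm\xi_{H^1}^2\leq C_{\bar M}\inner{\varphi_1,(h_{u'}-\lambda'_1)\varphi_1}
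 \leq C_{\bar M}\inner{u'-u,\rho[u]-\rho[u']} .
\]
Since $0\leq1-\inner{\varphi_1,\varphi'_1}\leq\norm\xi_2$, we have
$\norm{\varphi_1-\varphi'_1}_{H^1}\leq C_{\bar M}\norm\xi_{H^1}$. Applying (F2)
to $\rho[u]-\rho[u']=2(\varphi_1-\varphi'_1)(\varphi_1+\varphi'_1)$ completes
the proof. \qed

\end{document}
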